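# Sharp Limits on Embedding Variation and Scale Compression in Persistent Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persistent nonnegative matrix factorization (pNMF) fits up to $n-1$ coupled factorizations to $n$ samples. We determine how far its optimal embedding sequence can travel and how many scales are needed to represent it. For positive regularization parameters with fixed ratios, every rank-$d$ global minimizer for data $X$ has total variation $O(\sqrt{d\|X\|_2}\,n^{7/8})$. More precisely, fix the rank, multiply three fixed positive parameters by $\kappa\in(0,1]$, and let $\|X\|_2$ lie between $1$ and a sufficiently large constant. With the number of features unrestricted, the worst-case variation has exact order $n^{3/4}\min\{\kappa^{-1/4},n^{1/8}\}$. The number of embeddings needed to reproduce the sequence to a small constant accuracy has the same worst-case order, even when arbitrary linear reconstruction is allowed. The lower bounds hold for every fixed rank and graph-decay exponent, and they apply to all sufficiently accurate approximate minimizers.

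## 1. Introduction

Nonnegative matrix factorization (NMF) represents samples by nonnegative coordinates in a learned basis [8]. A graph Laplacian penalty makes these coordinates respect a neighborhood structure [1], but it requires a choice of resolution. Zhang and Li [11] avoid this choice with persistent NMF (pNMF). Their model fits a factorization whenever components of the Vietoris–Rips filtration merge, and it penalizes differences between consecutive embeddings.

For generic data, pNMF returns $n-1$ embeddings of $n$ samples. Zhang and Li observe experimentally that coupling reduces the change between adjacent embeddings, and they propose scale compression as future work. Their increment bounds involve the increments of the learned bases, which are themselves unknown. It is therefore unclear whether coupling forces sublinear total variation, and how much compression is possible.

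We answer both questions for global minimizers. Our contributions are the following.

- We bound the total embedding variation using only the sample count, the rank, the spectral norm of the data, and the three positive parameters. For fixed rank and parameter ratios, $O(n^{7/8})$ retained scales reproduce the sequence to within any fixed multiple of $\|X\|_2^{1/2}$. For fixed parameters and bounded spectral norm, $O(n^{3/4})$ scales suffice.

- We construct high-dimensional data that attain these bounds for every fixed rank. The exponent $3/4$ is attained with fixed parameters, and $7/8$ is attained when the parameters are multiplied by $n^{-1/2}$. The bounds also match between these regimes. In the examples, the optimal embeddings are not close to any linear subspace whose dimension has smaller order.

- We identify a plateau for piecewise constant sequences. With fixed rank, fixed parameters, and bounded spectral norm, $O(\sqrt n)$ pieces achieve an objective gap of $O(\sqrt n)$. In the worst case, reducing this gap by more than a constant factor requires $\Omega(n)$ pieces.

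Section 2 recalls the model and related work, and Section 3 proves the upper bounds. Section 4 states the lower bounds and constructs the data. Sections 5 and 6 analyze the construction within and across scales, and Section 7 concludes. Two auxiliary lemmas are proved in the supplementary materials.

## 2. Preliminaries and Related Work

We first fix notation and then describe the closest earlier results.

### 2.1. The pNMF Model

Let $X\in\mathbb R_+^{p\times n}$ have at least two distinct columns. The selected scales $\varepsilon_1<\dots<\varepsilon_m$, where $m\le n-1$, are the positive thresholds at which components of the Euclidean distance graph merge. At scale $\varepsilon_t$, two samples at distance $r\le\varepsilon_t$ are joined with weight $\exp(-r^2/\varepsilon_t^\alpha)$, where $\alpha>0$. The weights are nondecreasing in $t$ and at most one, so the unnormalized Laplacians satisfy
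$$0\preceq L_1\preceq\dots\preceq L_m\preceq nI. \tag{2.1}$$

For $\lambda_1,\lambda_2,\lambda_3>0$, define
$$F_t(W,H)=\|X-WH\|_F^2+\lambda_1\operatorname{Tr}(HL_tH^\top)+\lambda_3(\|W\|_F^2+\|H\|_F^2).$$
With $\Delta H_t=H_t-H_{t-1}$, pNMF [11] minimizes
$$\mathcal O=\sum_{t=1}^mF_t(W_t,H_t)+\lambda_2\sum_{t=2}^m\|\Delta H_t\|_F^2$$
over $W_t\in\mathbb R_+^{p\times d}$ and $H_t\in\mathbb R_+^{d\times n}$. The objective is coercive, so its minimum $\mathcal O^*$ is attained. We call $\sum_t\|\Delta H_t\|_F$ the *total variation* of a sequence.

### 2.2. Embedding Evolution and Solution Paths

The closest results are the recursive, uniform, and pointwise increment bounds of [11, Section 5.1]. They hold at every KKT point, but their right-hand sides contain $W_t-W_{t-1}$ and $L_t-L_{t-1}$. They do not provide a sublinear bound on the total variation. We know of no earlier such bound, and no earlier lower bound, for pNMF. Other topological versions of NMF [2, 6] regularize a single factorization.

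For convex problems solved separately at each parameter value, exact solution paths can have exponentially many pieces [3, 9], whereas approximate paths have few [4, 9]. Our upper bound shares the idea of reusing one solution over a parameter interval. Path-length bounds are also known for gradient descent [5]. These results do not cover a nonconvex problem in which the whole sequence is optimized jointly.

The lower bound adapts three ideas from quantum mechanics. Lemma 4.2 is a lattice form of the Heisenberg inequality. Strong coupling between neighboring sites is used to flatten a ground-state energy, as in the transmon of Koch et al. [7]. The estimate (6.3) is a discrete analogue of the Mandelstam–Tamm inequality [10]. We prove the versions that we need.

## 3. Upper Bounds on Embedding Variation

We compare a global minimizer with a piecewise constant sequence of single-scale minimizers. Set
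$$R=\sqrt{d\|X\|_2},\qquad \Theta=\frac{\min\{\|X\|_2,\;2\sqrt{\lambda_1\lambda_3n}\}}{\lambda_2}.$$

**Lemma 3.1 (Factor Bounds).** *Consider a global minimizer of the objective restricted to an interval of scales, possibly a single scale. Let $w_{t,a}$ be column $a$ of $W_t$, and let $h_{t,a}$ be row $a$ of $H_t$. Then $\|w_{t,a}\|\|h_{t,a}\|\le\|X\|_2$ and $\|H_t\|_F\le R$.*

The proof is given in Section SM1.

**Theorem 3.2 (Sublinear Variation and Compression).** *For all data and all positive parameters, the following statements hold.*

1. *Every global minimizer satisfies*
$$\sum_t\|\Delta H_t\|_F^2\le R^2\sqrt{8\Theta m},\qquad \sum_t\|\Delta H_t\|_F\le R(8\Theta)^{1/4}m^{3/4}.$$
2. *For every global minimizer and every $\gamma>0$, one can retain at most $1+\gamma^{-1}(8\Theta)^{1/4}m^{3/4}$ scales so that each $H_t$ is within Frobenius distance $\gamma R$ of the most recently retained embedding.*
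3. *Some feasible sequence changes its factor pair at most $\sqrt{\Theta m/2}$ times and satisfies $\mathcal O\le\mathcal O^*+\lambda_2R^2\sqrt{8\Theta m}$.*

*Proof.* Let $\phi_t=\min_{W,H\ge0}F_t(W,H)$. These values are nondecreasing by (2.1). We claim that
$$\phi_m-\phi_1\le\lambda_2\Theta R^2. \tag{3.1}$$
The zero factors give $\phi_m\le\|X\|_F^2$, and the Eckart–Young theorem gives $\phi_1\ge\|X\|_F^2-d\|X\|_2^2$. Hence $\phi_m-\phi_1\le\|X\|_2R^2$.

Next, let $(W,H)$ minimize $F_1$, and put $A=\sum_a\|w_a\|\|h_a\|$. Lemma 3.1 gives $A\le R^2$, and we have $\phi_1\ge\|X-WH\|_F^2+2\lambda_3A$. Rescale each pair $(w_a,h_a)$ optimally while preserving its product. Since $L_m\preceq nI$, this gives
$$\phi_m\le\|X-WH\|_F^2+2\sqrt{\lambda_3(\lambda_3+\lambda_1n)}\,A.$$
Thus $\phi_m-\phi_1\le2\sqrt{\lambda_1\lambda_3n}\,R^2$, which completes (3.1).

Set $T=\sqrt{2m/\Theta}$ and divide the scales into consecutive blocks of length $\lceil T\rceil$, allowing a shorter last block. Throughout each block, use a single-scale minimizer for its last scale. By (2.1), its cost at each scale of the block is at most its cost at that last scale.

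There are at most $m/T$ changes. Each costs at most $2\lambda_2R^2$, because the embeddings are nonnegative and have norm at most $R$. This sequence therefore has objective at most
$$\sum_t\phi_t+T(\phi_m-\phi_1)+\frac{2\lambda_2R^2m}{T}\le\sum_t\phi_t+\lambda_2R^2\sqrt{8\Theta m}.$$
Every feasible sequence has objective at least $\sum_t\phi_t+\lambda_2\sum_t\|\Delta H_t\|_F^2$. This proves part 3 and the first bound of part 1. Cauchy–Schwarz gives the second bound.

For part 2, retain the first scale, and retain another whenever the distance from the last retained embedding exceeds $\gamma R$. Each additional scale accounts for at least $\gamma R$ of the total variation. ∎

In particular, every global minimizer satisfies
$$\sum_t\|\Delta H_t\|_F\le2R\Big(\frac{\lambda_1\lambda_3}{\lambda_2^2}\Big)^{1/8}n^{7/8}. \tag{3.2}$$

## 4. A Worst-Case Filtration

We now show that Theorem 3.2 has the correct order. In Sections 4–6, the numbers $\lambda_i$ are fixed and the model uses the parameters $\kappa\lambda_i$.

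**Theorem 4.1 (Matching Lower Bounds).** *Fix $d\ge1$ and $\alpha,\lambda_1,\lambda_2,\lambda_3>0$. There exist $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $\kappa\in(0,1]$, and set*
$$\Lambda=\min\{1/\kappa,\sqrt n\}.$$
*There is a nonnegative matrix $X$ with $n$ columns, distinct positive pairwise distances, and $1\le\|X\|_2\le5(10+\lambda_3)$ for which the following holds. In rank-$d$ pNMF with parameters $(\kappa\lambda_1,\kappa\lambda_2,\kappa\lambda_3)$, every feasible sequence with*
$$\mathcal O\le\mathcal O^*+c\kappa\sqrt{\Lambda n}$$
*has these three properties.*

1. *Its total variation is at least $c\Lambda^{1/4}n^{3/4}$.*
2. *Every linear subspace of $\mathbb R^{d\times n}$ within Frobenius distance $\|X\|_2^{1/2}/14$ of each $H_t$ has dimension at least $c\Lambda^{1/4}n^{3/4}$.*
3. *At least $cn$ of the increments $\Delta H_t$ are nonzero.*

For these instances, $m=n-1$, $R\asymp1$, and $\Theta\asymp\Lambda$. Part 1 and Cauchy–Schwarz therefore show that both bounds in Theorem 3.2(1) are sharp.

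Part 2 matches Theorem 3.2(2) and also rules out more general compression. Suppose that $N$ matrices $B_i\in\mathbb R^{d\times n}$ are stored, and each $H_t$ is reconstructed as $\sum_iA_{t,i}B_i+b_t\mathbf 1^\top$ with arbitrary $d\times d$ matrices $A_{t,i}$. All reconstructions lie in one subspace of dimension at most $d^2N+d$. Hence interpolation, alignment, and rescaling cannot reduce the order of $N$.

Part 3 shows that the gap in Theorem 3.2(3) keeps its order even when nearly $cn$ changes are allowed.

When $\alpha=2$, the graph weights are invariant under rescaling the data. Replacing $(X,W_t,H_t)$ by $(X/\kappa,W_t/\sqrt\kappa,H_t/\sqrt\kappa)$ then gives an equivalent problem with parameters $\lambda_i$. Thus, for $\alpha=2$, the order in (3.2) is attained with fixed parameters and $\|X\|_2\asymp\sqrt n$.

The construction uses a chain of three-sample *cells*, each of which can support one row of the embedding. An edge inside each cell determines a preferred norm for this row, which we record by a *label*. A row has only one norm, so spreading it over cells with different labels is costly.

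The labels repeatedly rise and fall along the chain. The filtration penalizes the cells in order, and cells far ahead fit slightly worse. An optimal embedding must therefore follow the labels, and it does so most cheaply by passing through the intermediate cells.

### 4.1. A Discrete Oscillator

For $\omega\ge1$, $\theta\in\mathbb R$, and a finitely supported real sequence $x$, let $(\nabla x)_k=x_{k+1}-x_k$ and define
$$\begin{aligned}
\mathcal Q_\theta(x)&=\sum_k\Big(2\omega^2+\frac{(k-\theta)^2}{\omega^2}\Big)x_k^2-(2\omega^2+1)\sum_kx_kx_{k+1}\\
&=(\omega^2+\tfrac12)\|\nabla x\|^2+\omega^{-2}\sum_k(k-\theta)^2x_k^2-\|x\|^2.
\end{aligned}\tag{4.1}$$

**Lemma 4.2 (Nearly Optimal Packets).** *The form $\mathcal Q_\theta$ is nonnegative. For each $\xi\in(0,1)$, there exist $\omega,\omega_1\ge1$ and nonnegative unit vectors $x^\theta$, $\theta\in\mathbb R$, supported on $|k-\theta|\le\omega_1$, such that*
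$$\mathcal Q_\theta(x^\theta)\le\xi,\qquad \|x^\theta-x^{\theta'}\|\le2|\theta-\theta'|/\omega.$$

The proof is given in Section SM2.

### 4.2. Data Construction

Set $\sigma=10+\lambda_3$. Fix a small $\xi>0$, take $\omega,\omega_1$ from Lemma 4.2, and put $\eta=\xi^2/\omega^2$.

The constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $d$ and the $\lambda_i$. A subscript $\xi$ permits dependence on $\xi$. All estimates hold when $\xi$ is sufficiently small and then $n$ is sufficiently large, uniformly in $\kappa$.

For a positive integer $\ell$, define
$$\delta=\frac\eta\ell,\quad J=\frac{\lambda_3\omega^2\delta^2}{\sigma},\quad\beta=\frac J\xi,\quad\tau=\Big\lceil\frac1{\omega\sqrt{\xi J}}\Big\rceil,\quad q=\Big\lfloor\frac{\eta\Lambda}\beta\Big\rfloor-1,\quad M=(q+1)\ell.$$
For large $\ell$, we have $J\asymp_\xi\ell^{-2}$, $\tau\asymp_\xi\ell$, and $q\asymp_\xi\Lambda\ell^2$. Choose the largest $\ell$ with $M(\tau+2)+d\le n/2$. Then
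$$\ell\asymp_\xi(n/\Lambda)^{1/4}\ge n^{1/8},\qquad q\asymp_\xi\sqrt{\Lambda n},\qquad J\ell\tau\asymp\eta/\sqrt\xi. \tag{4.2}$$

**Labels and levels.** Divide the cell indices $1,\dots,M$ into $q+1$ *segments* of length $\ell$. Cell $k=(j-1)\ell+i$, where $1\le i\le\ell$, belongs to segment $j$ and has label
$$s_k=\begin{cases}\sigma+i\delta,&j\text{ odd},\\ \sigma+(\ell+1-i)\delta,&j\text{ even}.\end{cases}$$
Thus $s_k\in(\sigma,\sigma+\eta]$ and $|s_{k+1}-s_k|\le\delta$. Segment $j$ has level $\psi_j=\sigma^2-\kappa\beta j$. Since $\beta(q+1)\le\eta\Lambda$ and $\kappa\Lambda\le1$, all levels lie in $[\sigma^2-\eta,\sigma^2)$.

**Cells.** For cell $k$ in segment $j$, define, for $s>0$,
$$u_k(s)=\lambda_3\Big(s+\frac{\psi_j}s\Big)+\frac{\lambda_1r_k^2e^{-r_k^2}}{s+\kappa\lambda_3+2\kappa\lambda_1e^{-r_k^2}}.$$
Choose $r_k>0$ with $r_k^2=O(\eta)$ and $u_k'(s_k)=0$. This is possible by continuity. Indeed, the first term has derivative in $(0,C\eta]$ at $s_k$, while the second vanishes when $r_k=0$ and has derivative at most $-cr_k^2$ when $r_k\le1$.

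The function $1/s$ exceeds its tangent at $s_k$ by $(s-s_k)^2/(ss_k^2)$. Applying this identity to both fractions in $u_k$ gives
$$u_k(s)-u_k(s_k)=(1+O(\eta))\,\lambda_3\frac{(s-s_k)^2}{s}\qquad\text{for all }s>0. \tag{4.3}$$
Set
$$N_k=\psi_j+\kappa^2\lambda_3^2+\kappa\big[u_k(s_k)-(2\omega^2+\xi)J\big]=(\sigma+\kappa\lambda_3)^2+O(\eta).$$
Choose $b_k>6$ so that the vector $a_k=(1,\;b_k-r_k/2,\;b_k+r_k/2)^\top$ has squared norm $N_k$.

The three samples of cell $k$ are the columns of $v_ka_k^\top$, where the $v_k$ are nonnegative unit vectors. For consecutive cells in one segment, we require
$$\langle v_k,v_{k+1}\rangle=\frac{\kappa(\omega^2+\frac12)J}{\sqrt{N_kN_{k+1}}}.$$
All other pairs are orthogonal. To obtain such vectors, use one coordinate for each nonorthogonal pair and one private coordinate to normalize each vector.

**Remaining samples.** Add $M(\tau-1)$ *idle* samples of norm $1$ and $d-1$ *padding* samples of norm $4\sigma+\kappa\lambda_3$, each on its own new coordinate axis. Complete the matrix to $n$ columns with $D$ zero columns, called *ground* samples. Then $D\ge n/2\ge2M$. The resulting matrix $\bar X$ satisfies $1<\|\bar X\|_2<5\sigma$.

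### 4.3. The Selected Scales

Call the $M\tau$ samples of norm $1$ *gates*, and number them so that the gate of cell $k$ has number $k\tau$. In $\bar X$, the ground samples coincide, the two large samples of cell $k$ are at distance $r_k<1/2$, and each gate is at distance $1$ from the ground. All other distances exceed $1.4$.

Let $\zeta>0$ be very small. Multiply gate $i$ by $1+i\zeta$. Then move each column by less than $\zeta/10$ within the nonnegative orthant so that all distances become positive and distinct. This defines $X$.

The gates join the ground, in order, at $M\tau$ consecutive selected scales. We shift the index so that these scales are $t=1,\dots,M\tau$. The graph at scale $t$ consists of

- all edges within the ground;
- the edge between the two large samples of each cell;
- all edges from gates $i<t$ to the ground;
- some edges from gate $t$ to the ground.

Let $\bar L_t$ be the Laplacian on this edge set with weights $e^{-r^2}$, where $r$ is the distance in $\bar X$. Let $\bar F_t$ be the single-scale objective for $\bar X$ and $\bar L_t$. These scales tend to $1$ as $\zeta\to0$, so $F_t-\bar F_t\to0$ uniformly on bounded sets, for every $\alpha$. Our estimates for $\bar F_t$ do not depend on which edges at gate $t$ are present.

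Put $k(t)=\lceil t/\tau\rceil$, and let $j(t)$ be the segment containing cell $k(t)$. Cells $k<k(t)$ are *grounded*: their gates are joined to every ground sample. Cells $k>k(t)$ have only their internal edge. A sample is *active* at scale $t$ if it belongs to a cell $k\ge k(t)$ of segment $j(t)$.

## 5. Single-Scale Confinement

We show that an embedding with low single-scale cost concentrates, apart from the padding, on active cells with nearly equal labels. We treat one row first and then pass to rank $d$.

For $h\in\mathbb R^n$, define
$$\mathcal G_t(h)=\frac{\|\bar Xh\|^2}{\|h\|^2+\kappa\lambda_3}-\kappa h^\top(\lambda_3I+\lambda_1\bar L_t)h.$$
If $H^\top H=\sum_{i=1}^d\rho_iy^{(i)}y^{(i)\top}$ with orthonormal $y^{(i)}$, ridge regression gives
$$\min_{W\in\mathbb R^{p\times d}}\bar F_t(W,H)=\|\bar X\|_F^2-\sum_{i=1}^d\mathcal G_t(\sqrt{\rho_i}\,y^{(i)}). \tag{5.1}$$

### 5.1. Estimates for One Row

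Let $\sum'$ denote summation over consecutive cells in the same segment. For $x\in\mathbb R^M$, define
$$V_k(s)=(2\omega^2+\xi)J+u_k(s)-u_k(s_k),\qquad \mathcal T_s(x)=\sum_kV_k(s)x_k^2-(2\omega^2+1)J\,{\sum}'x_kx_{k+1}.$$

**Lemma 5.1 (Positivity of the Cell Form).** *For $s\in[\sigma/3,2\sigma]$,*
$$\mathcal T_s(x)\ge0\qquad\text{and}\qquad\mathcal T_s(x)\ge\sum_k\big(c(s-s_k)^2-J\big)x_k^2.$$

*Proof.* The second bound follows from (4.3) and $\sum'x_kx_{k+1}\le\|x\|^2$. It implies the first when $|s-\sigma|>2\eta$, since then $|s-s_k|\ge\eta$, while $J\to0$.

Suppose $|s-\sigma|\le2\eta$. The form splits over segments, so assume that $x$ is supported in one segment. There $|s-s_k|=\delta|k-\theta|$ for some real $\theta$, and (4.3) gives
$$u_k(s)-u_k(s_k)=(1+O(\eta))J(k-\theta)^2/\omega^2.$$
By (4.1), $\omega^{-2}\sum_k(k-\theta)^2x_k^2\le\mathcal Q_\theta(x)+\|x\|^2$. Therefore
$$\mathcal T_s(x)=J\big[(1+O(\eta))\mathcal Q_\theta(x)+(\xi+O(\eta))\|x\|^2\big]. \tag{5.2}$$
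This is nonnegative by Lemma 4.2, because $\eta\le\xi^2$. ∎

Give sample $i$ the label $S_i=s_k$ if it lies in cell $k$, and $S_i=\sigma$ otherwise. For a vector $h$ that vanishes on the padding, set
$$f_t(h)=\big(\psi_{j(t)}-\mathcal G_t(h)\big)/\kappa.$$

**Lemma 5.2 (Row Confinement).** *We have $f_t(h)\ge0$. If $\|h\|^2\notin[\sigma/2,2\sigma]$, then $f_t(h)\ge c(1+\|h\|^2)$. Otherwise, there is $s\in[\sigma/3,2\sigma]$ such that*
$$\sum_i(S_i-s)^2h_i^2\le C(f_t(h)+J),\qquad\sum_{i\text{ inactive}}h_i^2\le Cf_t(h)/\beta.$$

*Proof.* The case $h=0$ is immediate. Otherwise, write
$$\psi=\psi_{j(t)},\quad\rho=\|h\|^2,\quad\rho'=\rho+\kappa\lambda_3,\quad s=\psi/\rho,\quad z=s+\kappa\lambda_3.$$
Then $z\rho'=\psi+\kappa^2\lambda_3^2+\kappa\lambda_3(s+\psi/s)$, and
$$\kappa f_t(h)=h^\top(zI+\kappa\lambda_1\bar L_t)h-\|\bar Xh\|^2/\rho'. \tag{5.3}$$
Let $h_{[k]}$ be the restriction of $h$ to cell $k$. Put $x_k=\|h_{[k]}\|$ and $y_k=\langle a_k,h_{[k]}\rangle/\sqrt{N_k}$, so that $|y_k|\le x_k$. By construction,
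$$\|\bar Xh\|^2=\sum_k\langle a_k,h_{[k]}\rangle^2+\kappa(2\omega^2+1)J\,{\sum}'y_ky_{k+1}+\sum_{i\text{ idle}}h_i^2.$$

We bound (5.3) block by block, discarding the nonnegative terms of any edges that are not used. For $K\succeq0$ and vectors $a,v$, Cauchy–Schwarz gives
$$v^\top(zI+\kappa K)v-\frac{\langle a,v\rangle^2}{\rho'}\ge\frac{\kappa U}{z\rho'}\,v^\top(zI+\kappa K)v, \tag{5.4}$$
where
$$U=\frac{z\rho'-\|a\|^2}\kappa+a^\top K(zI+\kappa K)^{-1}a.$$
Equality holds when $v$ is parallel to $(zI+\kappa K)^{-1}a$. If $U\ge0$, the block contributes at least $U\|v\|^2$ to $\rho'f_t(h)$. We call $U$ its *coefficient*.

*Ungrounded cells.* For cell $k$ in segment $j$, take $a=a_k$ and let $K$ be $\lambda_1$ times the Laplacian of its internal edge. The last term of $U$ is then the second term of $u_k(s)$. By the definition of $N_k$, the coefficient is
$$V_k(s)+(j-j(t))\,\beta\,(1+\kappa\lambda_3/s). \tag{5.5}$$
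It is nonnegative because $j\ge j(t)$.

*Grounded cells.* For each ground sample $g$, allocate the part $zh_g^2/(2M)$ of (5.3) to each grounded cell. Combine this part with the edge from $g$ to the cell's gate, and minimize over $h_g$. After summing over $g$, the effect is to add $D/(e/\lambda_1+2\kappa M/z)$ to the diagonal entry of $K$ at the gate. This increases (5.5) by
$$\frac{D}{ez/\lambda_1+2\kappa M+\kappa D}\ge\frac{c\Lambda^2}{s+\Lambda},$$
where we used $D\ge2M$, $D\ge\Lambda^2/2$, and $\kappa\le1/\Lambda$. The coefficient is thus at least
$$V_k(s)+\frac{c\Lambda^2}{s+\Lambda}-\eta\Lambda-\frac{\eta\lambda_3}s. \tag{5.6}$$

*Other samples.* For an idle sample, use (5.4) with $K=0$ and $a=1$. Each ground sample retains at least $zh_g^2/2$. In both cases, the contribution to $\rho'f_t(h)$ is at least $c(s+1/s)$ times the squared entry.

Suppose that $\rho\notin[\sigma/2,2\sigma]$. Then $s\le0.6\sigma$ or $s\ge1.9\sigma$, so (4.3) gives $V_k(s)\ge c(s+1/s)$. Since $s+\Lambda^2/(s+\Lambda)\ge\Lambda$, the negative terms in (5.6) are absorbed when $\eta$ is small. All coefficients are therefore at least $c(s+1/s)$. The terms $y_ky_{k+1}$ subtract at most $3\omega^2J\rho$, and $J\to0$. Hence
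$$\rho'f_t(h)\ge c\rho(s+1/s)\ge c(1+\rho^2),$$
which gives $f_t(h)\ge c(1+\rho)$.

Now suppose that $\rho\in[\sigma/2,2\sigma]$. Then $s\in[\sigma/3,2\sigma]$, and (5.6) is at least $V_k(s)+c\Lambda\ge V_k(s)+\beta$. Consequently,
$$\rho'f_t(h)\ge\mathcal T_s(x)+\beta\sum_{i\text{ inactive}}h_i^2+c\sum_{i\text{ idle or ground}}h_i^2.$$
Since $\rho'\le3\sigma$, the two bounds in Lemma 5.1 give the remaining claims. ∎

### 5.2. Arbitrary Rank

Define the *excess* of $H\in\mathbb R^{d\times n}$ by
$$\mathcal E_t(H)=\frac1\kappa\Big[\min_{W\in\mathbb R^{p\times d}}\bar F_t(W,H)-\|\bar X\|_F^2+16(d-1)\sigma^2+\psi_{j(t)}\Big].$$
Let $H'$ be $H$ with its padding columns set to zero. When $H'\ne0$, define a probability distribution on samples by $P_H(i)=\|H'_{:,i}\|^2/\|H'\|_F^2$.

**Proposition 5.3 (Embedding Confinement).** *We have $\mathcal E_t(H)\ge0$. There exist $c_0,C_0>0$, independent of $\xi$, such that $\mathcal E_t(H)\le c_0$ implies*
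$$\|H'\|_F^2\ge\frac\sigma4,\qquad\operatorname{Var}_{P_H}(S)\le C_0(\mathcal E_t(H)+J),\qquad P_H(\text{inactive})\le\frac{C_0\mathcal E_t(H)}\beta.$$

*Proof.* Use the decomposition in (5.1). Let $\nu_i$ be the squared norm of $y^{(i)}$ off the padding. There are only $d-1$ padding samples, so $\sum_i\nu_i\ge1$. Rescale the nonpadding part of $y^{(i)}$ to a vector $h^{(i)}$ of squared norm $\rho_i$, choosing any nonpadding direction if $\nu_i=0$.

The padding samples are isolated in the graph and orthogonal to all other samples. A vector of squared norm $\rho$ supported on them has
$$\mathcal G_t=16\sigma^2-\kappa\lambda_3\frac{(\rho-4\sigma)^2}{\rho+\kappa\lambda_3}.$$
Writing $\mathcal E=\mathcal E_t(H)$, we obtain
$$\mathcal E=\frac{16\sigma^2-\psi_{j(t)}}\kappa\Big(\sum_i\nu_i-1\Big)+\sum_i\nu_if_t(h^{(i)})+\lambda_3\sum_i(1-\nu_i)\frac{(\rho_i-4\sigma)^2}{\rho_i+\kappa\lambda_3}.$$
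Every term is nonnegative. The first gives $|\sum_i\nu_i-1|\le C\mathcal E$. If $\rho_i\in[\sigma/2,2\sigma]$, the last gives $1-\nu_i\le C\mathcal E$. For all other $i$, Lemma 5.2 gives $\nu_i(1+\rho_i)\le C\mathcal E$.

When $\mathcal E$ is small, exactly one index therefore has $\rho_i\in[\sigma/2,2\sigma]$. Call it $1$. Then $\nu_1\ge1/2$ and $f_t(h^{(1)})\le2\mathcal E$. In the identity
$$H'^\top H'=\sum_i\nu_ih^{(i)}h^{(i)\top},$$
the first term has trace at least $\sigma/4$, and the others have total trace at most $C\mathcal E$. The claims follow by applying Lemma 5.2 to $h^{(1)}$, since the labels are bounded and $\beta\le1$. ∎

## 6. Cross-Scale Evolution and the Lower Bounds

We first construct a sequence that traverses each segment at a cost much smaller than $\eta$. We then show that every sequence with such a low cost concentrates on many disjoint groups of samples. Set $t_*=q\ell\tau+1$.

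### 6.1. A Low-Cost Sequence

**Proposition 6.1 (Cost of a Moving Packet).** *There are nonnegative pairs $(W_t^\circ,H_t^\circ)$, $1\le t\le t_*$, such that $W_t^\circ$ attains the minimum in (5.1) for $H_t^\circ$, $\|H_t^\circ\|_F\le C$, and*
$$\sum_{t\le t_*}\mathcal E_t(H_t^\circ)+\lambda_2\sum_{t<t_*}\|H_{t+1}^\circ-H_t^\circ\|_F^2\le C\sqrt\xi\,\eta q.$$

*Proof.* Put $\theta_t=t/\tau+\omega_1+1$. The packet $x^{\theta_t}$ is supported on cells $k(t)<k\le M$. Let $s$ be the value at $\theta_t$ of the piecewise linear interpolant of $k\mapsto s_k$. Set $\rho=\psi_{j(t)}/s$ and $z=s+\kappa\lambda_3$.

Define $h$ to vanish outside the cells. On cell $k$, give it norm $\sqrt\rho\,x_k^{\theta_t}$ and direction
$$(1,\;b_k-\chi_kr_k/2,\;b_k+\chi_kr_k/2),\qquad\chi_k=\frac z{z+2\kappa\lambda_1e^{-r_k^2}}.$$
This direction gives equality in (5.4).

The rows of $H_t^\circ$ are $h$ and the $d-1$ padding indicators multiplied by $2\sqrt\sigma$. These rows are orthogonal, so the ridge solution
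$$W_t^\circ=\bar XH_t^{\circ\top}(H_t^\circ H_t^{\circ\top}+\kappa\lambda_3I)^{-1}$$
is nonnegative. Moreover, $\mathcal E_t(H_t^\circ)=f_t(h)$.

Since $r_k^2=O(\eta)$, the quantities in the proof of Lemma 5.2 satisfy
$$h_{[k]}^\top(zI+\kappa K)h_{[k]}=(1+O(\eta))\,z\|h_{[k]}\|^2,\qquad y_k=(1+O(\eta))\|h_{[k]}\|.$$
Suppose that $[\theta_t-\omega_1,\theta_t+\omega_1]$ lies within the index range of segment $j(t)$. Then (5.2) gives $\mathcal T_s(x^{\theta_t})\le C\xi J$. Since $\rho\le\rho'$ and $\eta\omega^2=\xi^2$, we obtain
$$f_t(h)\le(1+C\eta)\mathcal T_s(x^{\theta_t})+C\eta\omega^2J\le C\xi J.$$
There are only $O_\xi(q\tau)$ other scales. At each of them, the packet lies in segments $j(t)$ and $j(t)+1$, and $|s-s_k|\le\omega_1\delta$ on its support. Hence (5.5) gives $f_t(h)=O_\xi(J)$.

Between consecutive scales, $\theta_t$ changes by $1/\tau$, the value $s$ changes by at most $\delta/\tau$, and the level changes by at most $\beta$. Lemma 4.2 yields
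$$\|H_{t+1}^\circ-H_t^\circ\|_F\le C\Big(\frac1{\omega\tau}+\frac\delta\tau+\beta\Big)\le C\sqrt{\xi J},$$
because $\delta/\tau+\beta=O_\xi(\ell^{-2})$. The total cost is therefore at most $C\xi Jq\ell\tau+O_\xi(q/\ell)$. Now apply (4.2). ∎

### 6.2. Proof of Theorem 4.1

Consider a feasible sequence for $X$ with $\mathcal O\le\mathcal O^*+\kappa\xi\eta q$. By (4.2), the permitted gap has order $\kappa\sqrt{\Lambda n}$ once $\xi$ is fixed.

*Cost within the window.* By coercivity, all such sequences lie in a bounded set independent of small $\zeta$. Enlarge this set to contain the pairs of Proposition 6.1. Choose $\zeta$ so that $|F_t-\bar F_t|\le\kappa/n$ on it for $1\le t\le t_*$.

Extend the sequence of Proposition 6.1 by global minimizers of the two problems restricted to the scales before and after this window. By Lemma 3.1, the two joins cost at most $C\kappa$. Outside the window, the given sequence costs at least the sum of these two minima. Comparing objectives therefore gives
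$$\sum_{t=1}^{q\ell\tau}g_t\le C\sqrt\xi\,\eta q,\qquad g_t:=\mathcal E_t(H_t)+\lambda_2\|H_{t+1}-H_t\|_F^2\ge0. \tag{6.1}$$
An additive constant has been absorbed here because $q\to\infty$.

Call $t$ *good* if $g_t\le J$, and *bad* otherwise. At a good scale, Proposition 5.3 gives
$$\|H_t'\|_F^2\ge\sigma/4,\qquad\operatorname{Var}_{P_{H_t}}(S)\le2C_0J,\qquad P_{H_t}(\text{inactive})\le C_0\xi\le0.01. \tag{6.2}$$

*Motion of the mean label.* Let $\mu_t\in[\sigma,\sigma+\eta]$ be the mean of $S$ under $P_{H_t}$, with $\mu_t=\sigma$ if $H_t'=0$. We claim that
$$|\mu_{t+1}-\mu_t|\le C(g_t+J). \tag{6.3}$$
This is immediate if $g_t$ exceeds a small constant. Otherwise, Proposition 5.3 applies at $t$, and $H_{t+1}'\ne0$. Put $\widehat H_t=H_t'/\|H_t'\|_F$ and $Z=\widehat H_{t+1}-\widehat H_t$. Then $\|Z\|_F^2\le Cg_t$.

Let $A=\operatorname{diag}(S_i-\mu_t)$. We have $\|A\|_2\le1$, $\langle\widehat H_t,\widehat H_tA\rangle=0$, and $\|\widehat H_tA\|_F^2=\operatorname{Var}_{P_{H_t}}(S)$. Hence
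$$|\mu_{t+1}-\mu_t|=\big|2\langle Z,\widehat H_tA\rangle+\langle Z,ZA\rangle\big|\le2\|Z\|_F^2+\operatorname{Var}_{P_{H_t}}(S),$$
which proves (6.3). Thus the mean moves by at most $CJ$ at a good scale and by at most $Cg_t$ at a bad scale.

*Forced traversals.* The $\ell\tau$ scales with $j(t)=j$ form *epoch* $j$. By (6.1) and Markov's inequality, for at least $q/2$ indices $j\in\{2,\dots,q\}$, the sum of $g_t$ over epochs $j-1$ and $j$ is at most $C\sqrt\xi\,\eta$. Keep at least $q/4$ of these indices with the same parity, so that their pairs of epochs are disjoint.

Fix one such pair. By (4.2), the number of its bad scales is at most
$$C\sqrt\xi\,\eta/J\le C\xi\ell\tau<\ell\tau/20.$$
The last tenth of each of the two epochs therefore contains a good scale. Call these scales $t^-<t^+$. At one of them, all active labels are within $\eta/10+2\delta$ of $\sigma$. At the other, they are within the same distance of $\sigma+\eta$. By (6.2),
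$$|\mu_{t^+}-\mu_{t^-}|\ge\eta/2.$$

The intervals with endpoints $\mu_t,\mu_{t+1}$, for $t^-\le t<t^+$, cover the interval between these two means. Those with $t$ bad have total length at most $C\sqrt\xi\,\eta\le\eta/4$. Hence the intervals with $t$ good cover a set of measure at least $\eta/4$, although each has length at most $CJ$.

At least $c\eta/J$ increments in this pair of epochs are therefore nonzero. Summing over the pairs gives at least $cq\eta/J\asymp_\xi q\ell^2\asymp_\xi n$ nonzero increments. This proves part 3.

*Disjoint groups of samples.* Put $\varrho=10\sqrt{2C_0J}$. For each retained pair of epochs, select a maximal set of good scales in $[t^-,t^+)$ whose means are pairwise more than $2\varrho$ apart. Every good interval lies within $2\varrho+CJ\le3\varrho$ of a selected mean. At least $\eta/(24\varrho)\asymp_\xi\ell$ scales are therefore selected from each pair. By (4.2), their total number $n_*$ satisfies
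$$n_*\ge c_\xi\Lambda^{1/4}n^{3/4}.$$

For a selected scale $t$, let $I_t$ be the set of active samples with $|S_i-\mu_t|\le\varrho$. Chebyshev's inequality and (6.2) give $P_{H_t}(I_t)\ge0.98$. The sets $I_t$ are pairwise disjoint. Within one pair of epochs their label ranges are disjoint, and different pairs use different segments.

Take distinct selected scales $t,t'$ with $\|H_t'\|_F\ge\|H_{t'}'\|_F$. Restricting both embeddings to the columns in $I_t$ gives
$$\|H_t-H_{t'}\|_F\ge(\sqrt{0.98}-\sqrt{0.02})\sqrt\sigma/2>1.$$
The total variation is thus at least $n_*-1$, which proves part 1.

Finally, let $Y_t$ be obtained from $H_t$ by setting the columns outside $I_t$ to zero and normalizing. The $n_*$ matrices $Y_t$ are orthonormal, and
$$\|Y_t-\widehat H_t\|_F\le\sqrt{2-2\sqrt{0.98}}<1/6.$$
Suppose that a subspace $\mathcal V$ is within $\|X\|_2^{1/2}/14<\sqrt\sigma/6$ of every $H_t$. Setting the padding columns to zero maps $\mathcal V$ onto a subspace $\mathcal V'$. By (6.2), $\mathcal V'$ is within $1/3$ of each selected $\widehat H_t$, and hence within $1/2$ of each $Y_t$. If $\Pi$ is the orthogonal projection onto $\mathcal V'$, then
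$$\dim\mathcal V\ge\operatorname{Tr}\Pi\ge\sum_t\|\Pi Y_t\|_F^2\ge\tfrac34n_*.$$
This proves part 2. Since $\xi$ depends only on $d$ and the $\lambda_i$, the theorem follows. ∎

## 7. Conclusion

Positive coupling forces the globally optimal pNMF sequence to have sublinear variation when the rank and parameter ratios are fixed and distances are measured relative to $\|X\|_2^{1/2}$. For data of constant spectral norm and common regularization strength $\kappa\le1$, the worst-case order is $n^{3/4}\min\{\kappa^{-1/4},n^{1/8}\}$. Retaining a subset of scales achieves this order, and linear reconstruction cannot improve it.

Several questions remain. The upper bounds concern global minimizers and do not cover every KKT point that an alternating method may reach. The examples use a number of features proportional to $n$, so better bounds may hold in fixed dimension. They also do not exclude nonlinear encodings that exploit sparsity. Finally, for $\alpha\ne2$, fixed parameters, and data of unrestricted norm, we have only shown that the worst-case exponent of the relative variation lies between $3/4$ and $7/8$.

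## Supplementary Materials

### SM1. Factor Bounds

*Proof of Lemma 3.1.* Regard each $h_{t,a}$ as a column vector. Multiplying $w_{t,a}$ by a positive scalar preserves feasibility, so stationarity gives
$$w_{t,a}^\top Xh_{t,a}=\sum_b\langle w_{t,a},w_{t,b}\rangle\langle h_{t,a},h_{t,b}\rangle+\lambda_3\|w_{t,a}\|^2\ge\|w_{t,a}\|^2\|h_{t,a}\|^2.$$
This proves the first bound.

Now fix $a$ and choose $t$ maximizing $\|h_{t,a}\|$. Differentiating the objective along $(w_{t,a}/u,\;uh_{t,a})$ at $u=1$ gives
$$\lambda_3\|w_{t,a}\|^2=\lambda_3\|h_{t,a}\|^2+\lambda_1h_{t,a}^\top L_th_{t,a}+\lambda_2\sum_{t'}\langle h_{t,a},h_{t,a}-h_{t',a}\rangle,$$
where $t'$ runs over the neighbors of $t$ in the interval. The last sum is nonnegative by the choice of $t$. Hence $\|h_{t,a}\|\le\|w_{t,a}\|$, and the first bound yields $\|h_{t,a}\|^2\le\|X\|_2$. By maximality, this inequality holds at every scale. Summing over $a$ completes the proof. ∎

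### SM2. Nearly Optimal Packets

*Proof of Lemma 4.2.* Put $y_k=(k-\theta)x_k$. Summation by parts gives
$$\|x\|^2=\sum_k(k+\tfrac12-\theta)(x_k^2-x_{k+1}^2)=\sum_k(x_k-x_{k+1})(y_k+y_{k+1})+\tfrac12\|\nabla x\|^2.$$
The last sum is at most $2\|\nabla x\|\|y\|\le\omega^2\|\nabla x\|^2+\omega^{-2}\|y\|^2$. By (4.1), $\mathcal Q_\theta(x)\ge0$.

The Gaussian $\varphi(u)=\pi^{-1/4}e^{-u^2/2}$ satisfies $\int\varphi^2=1$ and $\int(\varphi'^2+u^2\varphi^2)=1$. After a smooth cutoff and normalization, we obtain a smooth, compactly supported $\varphi\ge0$ with
$$\int\varphi^2=1,\qquad\int(\varphi'^2+u^2\varphi^2)\le1+\xi/2.$$
Let $x^\theta$ be the unit vector proportional to $\big(\varphi((k-\theta)/\omega)\big)_{k\in\mathbb Z}$. As $\omega\to\infty$, the relevant Riemann sums converge uniformly in $\theta$, so
$$\mathcal Q_\theta(x^\theta)\to\int(\varphi'^2+u^2\varphi^2)-1\le\xi/2,\qquad\omega^2\|\partial_\theta x^\theta\|^2\le\int\varphi'^2+o(1)<4.$$
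Fix a sufficiently large $\omega$, and choose $\omega_1\ge1$ so that $\varphi$ vanishes outside $[-\omega_1/\omega,\omega_1/\omega]$. ∎
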